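# Sample Complexity of RLHF Reward Learning under General Reward Classes: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the claim that learning an $\varepsilon$-optimal policy from Bradley–Terry comparisons takes $\Theta\big(C^2\mathcal H(\mathcal R,\varepsilon/C)/(\kappa\varepsilon^2)\big)$ samples. Here $\mathcal H$ is the $L^2$ metric entropy of the reward class, $C$ is the concentrability coefficient, and $\kappa$ is the least logistic curvature for rewards bounded by $B$. The claim cannot be proved as stated: we give counterexamples to both of its inequalities. Under the same assumptions we prove

$$N^\star(\mathcal R,\varepsilon)=O\!\left(\frac{C\,(1+\mathcal H(\mathcal R,\delta_\star))}{\kappa\,\varepsilon^2}\right),\qquad \delta_\star=\frac{\min\{\varepsilon,\,B\sqrt{\kappa\varepsilon}\}}{2\sqrt C}.$$

When $\varepsilon\le CB^2\kappa$, this gives the claimed upper bound with $C$ in place of $C^2$. For $C\ge6$ and $\varepsilon\le1/32$, the rate, the scale $\delta_\star$ and the threshold $CB^2\kappa$ are optimal up to absolute constants in the worst case over reward classes. The upper bound follows from the tangent-line bound for the logarithm, Cauchy–Schwarz, and Bernstein's inequality with a union bound. It needs no chaining, localisation or confidence sets.

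## 1 Introduction

Reinforcement learning from human feedback (RLHF; Christiano et al., 2017) selects a policy using comparisons between pairs of responses. Comparisons are expensive, so one would like to read off the number required from the size of the reward class. Guarantees of this kind are known for linear rewards (Zhu et al., 2023) and for classes with bounded bracketing numbers (Zhan et al., 2023).

The manuscript *Sample Complexity of RLHF Reward Learning under General Reward Classes* (Anonymous, n.d.), which we call the *source paper*, proposes a characterisation by $L^2$ metric entropy. Its Theorem 6 asserts that there are absolute constants $k_1,k_2>0$ with

$$k_1\frac{C^2\,\mathcal H(\mathcal R,\varepsilon/C)}{\kappa\,\varepsilon^2}\;\le\;N^\star(\mathcal R,\varepsilon)\;\le\;k_2\frac{C^2\,\mathcal H(\mathcal R,\varepsilon/(2C))}{\kappa\,\varepsilon^2}\tag{1}$$

whenever $\varepsilon\in(0,1/2]$, $\mathcal H(\mathcal R,\varepsilon/C)\ge4\log2$, and the assumptions of Section 2 hold. **We do not prove (1) at full strength, because it is false.** We give a short proof of a corrected theorem and determine how much of (1) survives.

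**Contributions.**

1. **A short proof of an upper bound for every class** (Theorem 5(a)). The whole argument is in Sections 3.2 and 4. The only result it imports is the scalar Bernstein inequality.
2. **Matching worst-case lower bounds** (Theorem 5(b), (c)). Neither the rate nor the covering scale can be improved by more than a constant factor.
3. **The status of (1)** (Proposition 6). The lower bound fails with one context and two actions. The upper bound holds, improved by a factor $C$, for $\varepsilon\le CB^2\kappa$, and can fail once $\varepsilon\ge784\,CB^2\kappa$.
4. **Corollaries** (Section 6). We obtain upper bounds for linear, low-rank and Sobolev rewards.

**Scope.** We keep the source paper's realisable model with i.i.d. comparisons. Our lower bounds concern the worst class of a given entropy, since the first counterexample rules out a bound of this form for every class. We do not address computation.

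## 2 Problem Setup

**Preference data.** A context $x\sim\mathcal D$ and a pair $(a_0,a_1)\sim\mu(\cdot\mid x)$ receive a label $y\in\{0,1\}$ with

$$\mathbb P[y=1\mid x,a_0,a_1]=\sigma(\Delta_{r^\star}),\qquad \Delta_r:=r(x,a_1)-r(x,a_0),\qquad\sigma(t):=\frac1{1+e^{-t}}.$$

The unknown reward $r^\star$ lies in a class $\mathcal R$. The learner sees $N$ independent comparisons. Spaces are standard Borel, and ties are broken by a fixed measurable rule.

**Policy regret.** A policy maps contexts to actions. Let $J(\pi):=\mathbb E_x\,r^\star(x,\pi(x))$, let $\pi^\star(x):=\arg\max_a r^\star(x,a)$, and let $\mathrm{Reg}(\pi):=J(\pi^\star)-J(\pi)$. Define

$$N^\star(\mathcal R,\varepsilon):=\min\Big\{N:\ \inf_{\hat\pi}\sup_{r^\star\in\mathcal R}\mathbb P[\mathrm{Reg}(\hat\pi)>\varepsilon]\le\tfrac14\Big\}.$$

As in the source paper, the supremum is over $r^\star$ alone. The learner may therefore depend on $\mathcal R$ and $\mu$. It may also be randomised.

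**Complexity measure.** Let $\tilde\mu(\cdot\mid x)$ be the average of the two action marginals of $\mu(\cdot\mid x)$. Write $\|\cdot\|$ for the $L^2$ norm under $x\sim\mathcal D$, $a\sim\tilde\mu(\cdot\mid x)$. The entropy $\mathcal H(\mathcal R,\delta)$ is the logarithm of the least number of closed $\delta$-balls covering $\mathcal R$. We allow arbitrary centres, but Theorem 5 and Proposition 6 are unchanged if the centres must lie in $\mathcal R$.

**Regularity.** The following are the source paper's Assumptions 1, 3, 4 and 5.

**Assumption 1 (Boundedness and antisymmetry).** For some $B\ge1$, every $r\in\mathcal R$ has $|r|\le B$ and satisfies $r(x,a_0)+r(x,a_1)=0$ on the support of $\mu$. Also $\mathcal R=-\mathcal R$.

**Assumption 2 (Coverage).** For every $r^\star\in\mathcal R$, $\sup_{x,a}\pi^\star(a\mid x)/\tilde\mu(a\mid x)\le C$. Since $\pi^\star$ is deterministic, this says $\tilde\mu(\pi^\star(x)\mid x)\ge1/C$.

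**Assumption 3 (Pair symmetry).** Exchanging $a_0$ and $a_1$ preserves $\mu(\cdot\mid x)$.

**Assumption 4 (Saturation).** For each $\rho>0$, some $r\in\mathcal R$ has $|\Delta_r|\ge2B-\rho$ almost surely.

Throughout,

$$\kappa:=\sigma(2B)\sigma(-2B)=\frac1{e^{2B}+2+e^{-2B}},\qquad \delta_\star:=\frac{\min\{\varepsilon,\,B\sqrt{\kappa\varepsilon}\}}{2\sqrt C}.$$

## 3 Main Results

### 3.1 Matching Sample Complexity

**Theorem 5 (Corrected sample complexity).**

*(a) Under Assumptions 1–3, for every $\varepsilon\in(0,1/2]$,*

$$N^\star(\mathcal R,\varepsilon)\le5\cdot10^4\;\frac{C\,(1+\mathcal H(\mathcal R,\delta_\star))}{\kappa\,\varepsilon^2}.$$

*Now fix any $B\ge1$, $C\ge6$ and $\varepsilon\in(0,1/32]$.*

*(b) For every integer $m\ge1$, some instance satisfying Assumptions 1–4 has $|\mathcal R|\le2^{m+2}$ and*

$$N^\star(\mathcal R,\varepsilon)\ge\frac{Cm}{25000\,\kappa\,\varepsilon^2}\ge10^{-5}\;\frac{C\,(1+\mathcal H(\mathcal R,\delta_\star))}{\kappa\,\varepsilon^2}.$$

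*(c) Among instances satisfying Assumptions 1–4 with $\mathcal H(\mathcal R,28\delta_\star)\le\log6$, the value $N^\star(\mathcal R,\varepsilon)$ is unbounded.*

The instances in (b) and (c) have finitely many contexts, actions and rewards, and their concentrability is exactly $C$. We have not optimised the constants.

**Proposition 6 (Status of the claimed bound).** *Under the hypotheses of (1):*

*(a) No $k_1>0$ makes the lower bound valid, even for $B=1$ and $C=2$.*

*(b) If $\varepsilon\le CB^2\kappa$, the upper bound holds with $k_2=10^5$ and with $C$ in place of $C^2$.*

*(c) If $C\ge6$ and $784\,CB^2\kappa\le\varepsilon\le1/32$, no $k_2$ makes the upper bound valid for all instances. This includes $B=9$, $C=6$, $\varepsilon=1/32$.*

*Proof.* (a) Take one context and two actions $\pm1$, compared in uniformly random order. Let $\mathcal R$ consist of $r_\theta(a)=\theta a$ for $3/4\le|\theta|\le1$. Assumptions 1–4 hold with $B=1$ and $C=2$. Since $\|r_\theta-r_{\theta'}\|=|\theta-\theta'|$, we have $\mathcal H(\mathcal R,\varepsilon/2)\ge\log(1/(2\varepsilon))\ge4\log2$ for $\varepsilon\le1/32$.

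The winner of a single comparison is optimal with probability at least $\sigma(3/2)>3/4$. Hence $N^\star\le1$ for every $\varepsilon$, while the left side of (1) diverges as $\varepsilon\downarrow0$.

(b) The condition and $C\ge1$ give $\varepsilon/(2C)\le\delta_\star$. Also $\mathcal H(\mathcal R,\varepsilon/(2C))\ge4\log2>1$. Thus $1+\mathcal H(\mathcal R,\delta_\star)\le2\mathcal H(\mathcal R,\varepsilon/(2C))$, and Theorem 5(a) applies.

(c) This follows from Theorem 5(c); see Appendix A.3. □

**Where the earlier argument fails.** Equation (9) of the source paper says that small reward error implies small regret. Its Lemma 12 uses the converse, which the example in (a) contradicts. On the upper side, its Appendix A.3 replaces Dudley's entropy integral by the entropy at a single scale, although the assumptions give no control of finer scales.

### 3.2 The Tangent Lemma

The logarithm is the minimum of its tangent lines: $\log p=\min_{q>0}(\log q+p/q-1)$. Each tangent is affine in $p$, so one Bernoulli label estimates it without bias. Define

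$$\ell(q,y):=\log q+\frac yq-1,\qquad I(p,q):=\frac pq-1-\log\frac pq\;\ge0.$$

**Lemma 7 (Tangent lemma).** *Let $u,v\in[-B,B]$, $p=\sigma(2u)$, $q=\sigma(2v)$ and $y\sim\mathrm{Ber}(p)$. Then*

$$\mathbb E\,\ell(q,y)=\log p+I(p,q),\qquad|\ell(q,y)|\le\frac1\kappa,\qquad\mathbb E\,\ell(q,y)^2\le\frac{3(1+I(p,q))}\kappa,\tag{2}$$

*and*

$$I(p,q)\le\frac{(u-v)^2}{B^2\kappa}.\tag{3}$$

*Proof.* The formula for the mean is immediate. Next, $\ell=y/q-\log(e/q)$ is a difference of two numbers in $[0,1/q]$, and $q\ge\sigma(-2B)\ge\kappa$. So $|\ell|\le1/\kappa$ and

$$\mathbb E\,\ell^2\le\frac1\kappa\Big(\frac pq+q\log^2\frac eq\Big).$$

The tangent bound $\log t\le\log2+t/2-1$ gives $p/q\le2I+2\log2$. The bound $\log t\le t/e$ at $t=\sqrt{e/q}$ gives $q\log^2(e/q)\le4/e$. Since $2\log2+4/e<3$, this proves (2).

For (3), put $s=\log(p/q)$. The function $\log\sigma$ is 1-Lipschitz, so $|s|\le2|u-v|$. Also $s\le\log(\sigma(2B)/\sigma(-2B))=2B$. The function $(e^s-1-s)/s^2=\int_0^1(1-t)e^{ts}\,dt$ is increasing. Therefore

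$$I=e^s-1-s\le s^2\,\frac{e^{2B}}{4B^2}\le\frac{(u-v)^2}{B^2\kappa}.\qquad\square$$

## 4 Upper Bound

Write $z=(x,a_1)$. By Assumption 3, $a_1$ has conditional law $\tilde\mu(\cdot\mid x)$. By Assumption 1, $\Delta_{r^\star}=2r^\star(z)$. So the labels $y_+:=y$ and $y_-:=1-y$ have conditional means $p_\pm(z):=\sigma(\pm2r^\star(z))$.

Call an action *covered* at $x$ if $\tilde\mu(a\mid x)\ge1/C$. For a policy that plays only covered actions, such as $\pi^\star$, set

$$w_\pi(x,a):=\frac{\mathbf 1\{a=\pi(x)\}}{\tilde\mu(\pi(x)\mid x)}.$$

Then $0\le w_\pi\le C$, $\mathbb Ew_\pi=1$ and $\|w_\pi\|^2\le C$. Since $2r^\star=\log p_+-\log p_-$,

$$J(\pi)=\mathbb E[w_\pi r^\star]=\tfrac12\big(T_+(\pi)-T_-(\pi)\big),\qquad T_\pm(\pi):=\mathbb E[w_\pi\log p_\pm].\tag{4}$$

**Estimator.** We may assume that $\mathcal H(\mathcal R,\delta_\star)$ is finite. Let $\mathcal G$ be a $\delta_\star$-net of size $M=e^{\mathcal H(\mathcal R,\delta_\star)}$. Clip its elements to $[-B,B]$, which preserves the net property. For $g\in\mathcal G$, let $\pi_g(x)$ maximise $g(x,\cdot)$ over the covered actions. There are between $1$ and $C$ such actions. Put $\Pi:=\{\pi_g:g\in\mathcal G\}$ and

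$$\hat T_\pm(\pi):=\min_{g\in\mathcal G}\frac1N\sum_{i=1}^Nw_\pi(z_i)\,\ell\big(\sigma(\pm2g(z_i)),\,y_{\pm,i}\big),\qquad\hat\pi:=\arg\max_{\pi\in\Pi}\big(\hat T_+(\pi)-\hat T_-(\pi)\big).$$

For the analysis, fix $g^\circ\in\mathcal G$ with $\|g^\circ-r^\star\|\le\delta_\star$.

**From tangents to policy values.** We use Bernstein's inequality (Boucheron et al., 2013, Chapter 2). If $\bar Z$ is the mean of $N$ independent copies of $Z$, with $|Z-\mathbb EZ|\le K$ and $\operatorname{Var}Z\le V$, then for $t>0$,

$$\mathbb P\big[|\bar Z-\mathbb EZ|>t\big]\le2\exp\Big(-\frac{Nt^2}{2V+2Kt/3}\Big).$$

**Lemma 8 (Uniform evaluation).** *Let $0<\eta\le3/4$. With probability at least $1-4M^2e^{-N\kappa\eta^2/(7C)}$, for both signs and all $\pi\in\Pi$,*

$$-\eta\;\le\;\hat T_\pm(\pi)-T_\pm(\pi)\;\le\;\eta+(1+\eta)\,\varepsilon/4.$$

*Proof.* Fix a sign, $\pi\in\Pi$ and $g\in\mathcal G$. Put $q=\sigma(\pm2g)$, $Z=w_\pi\,\ell(q,y_\pm)$ and $\Lambda=\mathbb E[w_\pi I(p_\pm,q)]\ge0$. By (2) and $w_\pi^2\le Cw_\pi$,

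$$\mathbb EZ=T_\pm(\pi)+\Lambda,\qquad|Z|\le C/\kappa,\qquad\mathbb EZ^2\le3C(1+\Lambda)/\kappa.$$

Apply Bernstein's inequality with $K=2C/\kappa$ and $t=\eta(1+\Lambda)$. Except with probability $2e^{-N\kappa\eta^2/(7C)}$,

$$-\eta+(1-\eta)\Lambda\;\le\;\bar Z-T_\pm(\pi)\;\le\;\eta+(1+\eta)\Lambda.$$

Take a union bound over the at most $2M^2$ choices. The left side is at least $-\eta$ for every $g$. For $g=g^\circ$, inequality (3) gives $\Lambda\le C\delta_\star^2/(B^2\kappa)\le\varepsilon/4$. Minimising over $g$ proves the claim. □

**Proof of Theorem 5(a).** Let $\pi^\circ=\pi_{g^\circ}$. It maximises $g^\circ$ among covered actions, so $\mathbb E[(w_{\pi^\star}-w_{\pi^\circ})g^\circ]\le0$. The weights are nonnegative, so $\|w_{\pi^\star}-w_{\pi^\circ}\|^2\le2C$. By Cauchy–Schwarz,

$$J(\pi^\star)-J(\pi^\circ)\le\mathbb E\big[(w_{\pi^\star}-w_{\pi^\circ})(r^\star-g^\circ)\big]\le\sqrt{2C}\,\delta_\star\le\varepsilon/\sqrt2.$$

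Take $\eta=\varepsilon/50\le1/100$. On the event of Lemma 8, all errors $\hat T_\pm-T_\pm$ lie in one interval of length $L=2\eta+(1+\eta)\varepsilon/4\le0.2925\,\varepsilon$. By (4), $\frac12(\hat T_+-\hat T_-)$ is then within $L/2$ of $J$ throughout $\Pi$. Hence $J(\pi^\circ)-J(\hat\pi)\le L$, and

$$\mathrm{Reg}(\hat\pi)\le(0.7072+0.2925)\,\varepsilon<\varepsilon.$$

The event has probability at least $3/4$ for

$$N=\Big\lceil\frac{17500\,C\log(16M^2)}{\kappa\varepsilon^2}\Big\rceil\le5\cdot10^4\,\frac{C(1+\log M)}{\kappa\varepsilon^2}.\qquad\square$$

## 5 Lower Bound

Both constructions use the same design. Fix $B\ge1$, $C\ge6$ and $\varepsilon\le1/32$, and put

$$\gamma:=8\varepsilon\le\tfrac14,\qquad b:=B-\gamma.$$

Contexts are uniform on $\{1,\dots,m\}$, and the actions are $\pm1,\pm2,\pm3$. Independently of the context, $a_1$ takes each of the values $\pm1,\pm2$ with probability $1/C$, and each of $\pm3$ with probability $1/2-2/C\ge1/C$. We set $a_0=-a_1$.

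A triple $(u_1,u_2,u_3)$ of functions from contexts to $[-B,B]$ denotes the reward $r(x,\pm j)=\pm u_j(x)$. The *completion* of a family of triples adds their negatives and $\pm(B,B,B)$. Every completion satisfies Assumptions 1–4: the design is symmetric, all actions are covered, and $(B,B,B)$ saturates.

**Lemma 9 (Hypercube).** *Let $\mathcal R$ be the completion of $\{(b+\gamma\tau,b,0):\tau\in\{\pm1\}^m\}$. Then $N^\star(\mathcal R,\varepsilon)\ge Cm/(25000\,\kappa\varepsilon^2)$.*

The sign $\tau_x$ determines the best action at $x$. A sample depends on this sign with probability $2/(Cm)$, and then carries $O(\kappa\gamma^2)$ information about it. Appendix A.1 gives the proof.

**Lemma 10 (Hidden exceptional set).** *For every $N_0$ there are an $m$ and a finite completed class $\mathcal R$ with*

$$\mathcal H\big(\mathcal R,\,14B\sqrt{\kappa\varepsilon/C}\big)\le\log6\qquad\text{and}\qquad N^\star(\mathcal R,\varepsilon)>N_0.$$

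Here the better action has reward $B$, except on a random $O(\kappa\varepsilon)$ fraction of contexts where it has reward $0$. This small set lowers its average win rate to that of an action with constant reward $b$. The two cannot be told apart until a context repeats. Appendix A.2 gives the proof, and Appendix A.3 deduces Theorem 5(b) and (c).

## 6 Corollaries

Suppose Assumptions 1–3 hold and $\varepsilon\in(0,1/2]$. The covering estimates used below are in Appendix A.4.

**Corollary 11 (Linear rewards).** *If $\mathcal R\subseteq\{\langle\phi,\theta\rangle:\theta\in\mathbb R^d,\ \|\theta\|_2\le B\}$ and $\|\phi(x,a)\|_2\le1$, then*

$$N^\star=O\big(Cd\log(B/\delta_\star)/(\kappa\varepsilon^2)\big).$$

**Corollary 12 (Low-rank rewards).** *Fix features $\psi(x),\varphi(a)$ in the unit ball of $\mathbb R^d$. If every reward is $\psi(x)^\top Q\varphi(a)$ with $\operatorname{rank}Q\le k$ and $\|Q\|_F\le B$, then*

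$$N^\star=O\big(Ckd\log(B/\delta_\star)/(\kappa\varepsilon^2)\big).$$

**Corollary 13 (Sobolev rewards).** *Let the action set $\mathcal A$ be finite. Suppose every $r(\cdot,a)$ lies in the unit ball of $W^{s,2}([0,1]^d)$, with $s>d/2$. For $\varepsilon\le B^2\kappa$,*

$$N^\star=O_{s,d}\big(|\mathcal A|\,\kappa^{-1}(\sqrt C/\varepsilon)^{2+d/s}\big).$$

We do not claim matching lower bounds for these particular classes.

## 7 Related Work

**RLHF theory.** The model and the question come from the source paper. So does the idea of placing hard rewards near $\pm B$ to obtain the factor $1/\kappa$. Zhu et al. (2023) analyse pessimistic maximum likelihood for linear rewards.

The closest general upper bound we know is Theorem 1 of Zhan et al. (2023). It uses a likelihood confidence set and robust planning, and its sample size involves $\kappa^{-2}$ and bracketing entropy at scale $1/N$. It is already linear in density-ratio concentrability, as is the leading term in Ren & Xie (2026). Linear dependence on $C$ is therefore not new, and for a finite class the likelihood argument is also short.

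What our proof adds is a comparably short treatment of arbitrary classes, using one $L^2$ net at the optimal scale and a single factor $1/\kappa$. We know of no earlier proof of this statement. The source paper's approach requires local Rademacher complexities, star hulls and Dudley chaining, none of which appears here.

**Variational and debiased estimation.** Replacing a logarithm by an optimised tangent is a known device. Poole et al. (2019) use it to bound mutual information, extending a bound of Nguyen et al. (2010). The gap $I$ is the Itakura–Saito divergence, and $\ell$ belongs to the Beta family of proper losses of Buja et al. (2005). Choosing such a loss to suit the estimand follows Zhao (2019).

One can also read $\ell(q,y)=\log q+(y-q)/q$ as a one-step bias correction. Related corrections for preference data appear in Zhang et al. (2025) and Frauen et al. (2026). Roy et al. (2026) use them for policy learning.

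**Statistical learning tools.** Estimation by selection from a finite net is classical; see Yatracos (1985). Lemma 9 uses Assouad's method (Yu, 1997). Lemma 10 uses the standard fact that a randomly perturbed model looks like its average until a sample point repeats. Foster et al. (2022) use a mixture argument of this kind in offline RL.

**Offline RL and coverage.** Rashidinejad et al. (2021) prove bounds linear in single-policy concentrability for offline contextual bandits. Restricting policies to well-covered actions appears in Liu et al. (2020).

## 8 Discussion and Open Problems

**Independent pairs.** Antisymmetry is a real restriction: it forces zero reward on any three actions that are all compared with one another. Our proof does not need it if $a_0,a_1$ are instead drawn independently from $\tilde\mu(\cdot\mid x)$.

In that case use $p_\pm=\sigma(\pm\Delta_{r^\star})$ and $q=\sigma(\pm\Delta_g)$, with the same weights $w_\pi(x,a_1)$. Then $T_+-T_-=J-\mathbb Er^\star$. Since $\mathbb E\Delta_h^2\le2\|h\|^2$ for every $h$, inequality (3) gives $\Lambda\le\varepsilon/8$ at $g^\circ$. The selection error is thus at most $4\eta+(1+\eta)\varepsilon/4$. Taking $\eta=\varepsilon/100$ gives Theorem 5(a) with its constant multiplied by four.

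**Unknown behaviour policy.** Our estimator uses $\tilde\mu$, as the definition of $N^\star$ permits. We have not determined whether the scale $\delta_\star$ is attainable without this knowledge.

**Individual classes.** Entropy counts all variation among rewards, including variation that never changes the best action. A characterisation of $N^\star$ for each class would have to discount such variation. We leave this open.

## Broader Impact Statement

These results concern an idealised model of feedback. They are worst-case statements with large constants, and should not be read as dataset-size recommendations or safety guarantees.

## References

Anonymous. Sample complexity of RLHF reward learning under general reward classes. Manuscript under double-blind review, n.d.

M. S. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2(3):295–317, 1967.

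S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Buja, W. Stuetzle, and Y. Shen. Loss functions for binary class probability estimation and classification: Structure and applications. Technical report, 2005.

P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, and D. Amodei. Deep reinforcement learning from human preferences. *NIPS*, 2017.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

D. Frauen, A. Deviyani, M. van der Schaar, and S. Feuerriegel. Nonparametric LLM evaluation from preference data. arXiv:2601.21816, 2026.

Y. Liu, A. Swaminathan, A. Agarwal, and E. Brunskill. Provably good batch off-policy reinforcement learning without great exploration. *NeurIPS*, 2020.

X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56(11), 2010.

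B. Poole, S. Ozair, A. van den Oord, A. A. Alemi, and G. Tucker. On variational bounds of mutual information. *ICML*, 2019.

P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.

X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

S. Roy, Z. Ren, and M. Yu. Policy learning via active preference collection with applications to AI prompt routing. arXiv:2611.37600, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2):768–774, 1985.

B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, pp. 423–435, 1997.

W. Zhan, M. Uehara, N. Kallus, J. D. Lee, and W. Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.

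Y. Zhang, A. Belloni, E. X. Fang, J. Lu, and X. Xu. Fisher random walk: Automatic debiasing contextual preference inference for large language model evaluation. arXiv:2509.05852, 2025.

Q. Zhao. Covariate balancing propensity score by tailored loss functions. *Annals of Statistics*, 47(2), 2019. arXiv:1601.05890.

B. Zhu, J. Jiao, and M. I. Jordan. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*, 2023.

## A Remaining Proofs

Since $|(\log\sigma')'|=|1-2\sigma|\le1$,

$$\sigma'(t)\le e^{2B-t}\kappa\qquad\text{for }t\le2B.\tag{5}$$

### A.1 Proof of Lemma 9

Let $P_\tau$ be the law of $N$ comparisons under $(b+\gamma\tau,b,0)$, where $N\le Cm/(25000\,\kappa\varepsilon^2)$. Suppose $\tau$ and $\tau'$ differ only at $x$. The label distributions then differ only when the context is $x$ and $a_1=\pm1$, which has probability $2/(Cm)$. Up to a common sign, the two logits there are $2B$ and $2B-4\gamma$.

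The map $t\mapsto\mathrm{KL}(\mathrm{Ber}(\sigma(s))\|\mathrm{Ber}(\sigma(t)))$ and its derivative vanish at $t=s$. Its second derivative is $\sigma'(t)$, which by (5) is at most $3\kappa$ between the two logits. Hence

$$\mathrm{KL}(P_\tau\|P_{\tau'})\le N\cdot\frac2{Cm}\cdot\frac{3\kappa}2(4\gamma)^2=\frac{3072\,N\kappa\varepsilon^2}{Cm}\le\frac18.$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives $\mathrm{TV}(P_\tau,P_{\tau'})\le1/4$.

Given a learner, set $\hat\tau_x=1$ if $\hat\pi(x)=1$, and $\hat\tau_x=-1$ otherwise. Let $F$ be the fraction of contexts with $\hat\tau_x\ne\tau_x$. Each such context costs at least $\gamma$, so $\mathrm{Reg}(\hat\pi)\ge\gamma F$.

Draw $\tau$ uniformly. Pairing sign vectors that differ only at $x$ gives $\mathbb P[\hat\tau_x\ne\tau_x]\ge(1-1/4)/2=3/8$. Therefore

$$\tfrac38\le\mathbb EF\le\tfrac18+\tfrac78\,\mathbb P[F>\tfrac18].$$

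For some $\tau$, the regret thus exceeds $\gamma/8=\varepsilon$ with probability at least $2/7>1/4$. □

### A.2 Proof of Lemma 10

**The class.** Define $\alpha>0$ by

$$(1-\alpha)\sigma(2B)+\alpha/2=\sigma(2b).\tag{6}$$

Equivalently, $\alpha=1-\tanh b/\tanh B$. Concavity of $\tanh$ on $[0,\infty)$ gives $\alpha\le1-b/B\le1/4$. By (5), we also have

$$\alpha=\frac{\sigma(2B)-\sigma(2b)}{\sigma(2B)-1/2}\le\frac{2\gamma e^{1/2}\kappa}{\sigma(2)-1/2}\le9\gamma\kappa=72\kappa\varepsilon.$$

For $S\subseteq\{1,\dots,m\}$, put $u_S(x)=B\,\mathbf 1\{x\notin S\}$ and

$$r_{1,S}=(u_S,b,0),\qquad r_{2,S}=(b,u_S,0).$$

Call $S$ *small* if $|S|\le4\alpha m/3$. Let $\mathcal R$ be the completion of $\{r_{j,S}:j\in\{1,2\},\ S\text{ small}\}$. For small $S$,

$$\|r_{j,S}-r_{j,\emptyset}\|^2=\frac{2B^2|S|}{Cm}\le\frac{192\,B^2\kappa\varepsilon}C.$$

So the six rewards $\pm r_{1,\emptyset}$, $\pm r_{2,\emptyset}$ and $\pm(B,B,B)$ form a net of the required radius.

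**Indistinguishability.** Choose $m$ with $N_0^2/m+9/(\alpha m)\le1/6$. Fix a learner using $N\le N_0$ samples. Let $E_j$ be the event that its policy plays action $j$ on at most $m/2$ contexts. At least one of $E_1,E_2$ always occurs. We can therefore fix $j$ such that $E_j$ has probability at least $1/2$ when the data come from $(b,b,0)$.

Now put each context in $S$ independently with probability $\alpha$, and generate data from $r_{j,S}$. The sampled contexts are distinct except with probability at most $N^2/m$. Condition on distinct contexts and on the action pairs. After averaging over $S$, the labels are independent, and by (6) they have the same law as under $(b,b,0)$. Hence $\mathbb P[E_j]\ge1/2-N^2/m$.

By Chebyshev's inequality, $S$ fails to be small with probability at most $9/(\alpha m)$. It follows that $\mathbb P[E_j\text{ and }S\text{ small}]\ge1/3$. For some fixed small $S$, therefore, $E_j$ has probability at least $1/3$ under $r_{j,S}\in\mathcal R$.

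**Regret.** This set has $|S|\le m/3$. On $E_j$, the policy avoids action $j$ on at least $m/6$ contexts outside $S$. Each costs at least $B-b=\gamma$. So $\mathrm{Reg}(\hat\pi)\ge\gamma/6>\varepsilon$ with probability at least $1/3$. □

### A.3 Proofs of Theorem 5(b), (c) and Proposition 6(c)

**Theorem 5(b).** The class of Lemma 9 has at most $2^{m+1}+2\le2^{m+2}$ elements. Hence $1+\mathcal H(\mathcal R,\delta_\star)\le1+(m+2)\log2\le4m$, and Lemma 9 gives both inequalities.

**Theorem 5(c).** If $\varepsilon\ge B^2\kappa$, then $28\delta_\star=14B\sqrt{\kappa\varepsilon/C}$ and Lemma 10 applies.

Otherwise $28\delta_\star=14\varepsilon/\sqrt C$. Add $\pm(b,b,0)$ to the class of Lemma 9, which cannot decrease $N^\star$. Each $(b+\gamma\tau,b,0)$ lies at distance $\gamma\sqrt{2/C}<14\varepsilon/\sqrt C$ from $(b,b,0)$. So four balls cover the class for every $m$, while $N^\star\to\infty$ as $m\to\infty$.

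**Proposition 6(c).** The condition $\varepsilon\ge784\,CB^2\kappa$ gives $28\delta_\star\le\varepsilon/(2C)$. Take the classes just constructed for Theorem 5(c), and add the 27 constant triples in $\{-B,0,B\}^3$. This preserves Assumptions 1–4 and cannot decrease $N^\star$.

The added triples are pairwise at distance at least $B\sqrt{2/C}>2\varepsilon/C$. The enlarged classes therefore satisfy

$$\mathcal H(\mathcal R,\varepsilon/C)\ge\log27>4\log2,\qquad\mathcal H(\mathcal R,\varepsilon/(2C))\le\log33.$$

All hypotheses of (1) hold and its right side stays bounded, but $N^\star$ is unbounded. For $B=9$ and $C=6$, we have $784\,CB^2\kappa\le381024\,e^{-18}<1/32$. □

### A.4 Proofs of Corollaries 11–13

By volume comparison, a ball of radius $R$ in an $n$-dimensional normed space has a $\delta$-net, contained in the ball, of size at most $(1+2R/\delta)^n$ (see Vershynin, 2018, §4.2).

- **Linear.** A net of the parameter ball gives $\mathcal H(\mathcal R,\delta)\le d\log(1+2B/\delta)$.
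- **Low rank.** Write $Q=UV^\top$ with $U,V\in\mathbb R^{d\times k}$, $\|U\|_{\mathrm{op}}\le1$ and $\|V\|_F\le B$. Cover these two balls, in their own norms, at radii $\delta/(2B)$ and $\delta/2$. The products approximate $Q$ within $\delta$ in Frobenius norm. Thus $\mathcal H(\mathcal R,\delta)\le2kd\log(1+4B/\delta)$.
- **Sobolev.** For $s>d/2$, the unit ball of $W^{s,2}([0,1]^d)$ has sup-norm entropy $O_{s,d}(\delta^{-d/s})$ (Birman & Solomjak, 1967). Covering each action separately gives $\mathcal H(\mathcal R,\delta)=O_{s,d}(|\mathcal A|\,\delta^{-d/s})$. For $\varepsilon\le B^2\kappa$, we have $\delta_\star=\varepsilon/(2\sqrt C)$.

Substituting each estimate into Theorem 5(a) completes the proofs. □
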